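# The Weakest Qualification Condition for Chain Rules with Isotone Outer Functions

Claude

*Autonomous unpublished manuscript*

Ward's chain rule bounds the Clarke directional derivative of $F\circ f$, for $F$ nondecreasing, by means of those of $F$ and of $f_1,\dots,f_n$. For each lower semicontinuous nondecreasing $F$, weaker hypotheses are found under which the bound holds for lower semicontinuous $f_i$ on $\mathbb R^m$ with proper derivatives. When $m>n$ these hypotheses are exact: if they fail, there are inner functions with the prescribed derivatives and continuity properties for which the derivative of $F\circ f$ is $+\infty$ in every nonzero direction. The corresponding question is also settled in separable infinite-dimensional normed spaces, for Lipschitzian $F$ and continuous $f$.

## 1. Introduction

Calculus rules for non-Lipschitzian functions require qualification conditions. The model is Rockafellar's sum formula [7], which Ward [9, Theorem 4.10] extended to compositions $F\circ f$ in which $f=(f_1,\dots,f_n)$ and $F$ is isotone, that is, nondecreasing in the usual ordering of $\mathbb R^n$. Ward's rule for the directional derivative associated with the Clarke tangent cone $T$ reads

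$$(F\circ f)^T(x_0;y)\le F^T\big(f(x_0);f_1^T(x_0;y),\dots,f_n^T(x_0;y)\big).\tag{1}$$

Apart from lower semicontinuity of the functions and properness of each $f_i^T(x_0;\cdot)$, it has three hypotheses:

(i) each $f_i$ is continuous at $x_0$, unless $F$ is strictly isotone in the $i$th coordinate at $f(x_0)$;

(ii) $\operatorname{dom}f_1^T(x_0;\cdot)$ meets $\bigcap_{i\ge2}\operatorname{dom}f_i^{IT}(x_0;\cdot)$;

(iii) for some direction $h$, the set $\operatorname{dom}F^{IT}(f(x_0);\cdot)$ contains a vector $s$ with $s_i\ge f_i^T(x_0;h)$ for all $i$.

Here $IT$ is the interior Clarke cone. We need only know that $\operatorname{dom}g^{IT}(x;\cdot)$ is an open subset of $\operatorname{dom}g^T(x;\cdot)$.

Conditions of this kind have been relaxed in finite dimensions by Ward and Borwein [10], through nonconvex normal cones by Ioffe and Mordukhovich [4, 6], and through compactness assumptions by Jourani and Thibault [5]. The general rules of this type, when they estimate a composition through the separate $f_i$, place one joint condition on all $n$ inner functions. Yet the minimum of several functions needs no condition at all [6, Proposition 1.113].

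In this paper we ask exactly what a given $F$ requires. The answer involves the family $\Delta$ of those sets of coordinates in which $F$ is simultaneously strictly isotone at points arbitrarily near $f(x_0)$. We replace (ii) and (iii) by a condition (Q) that tests each member of $\Delta$ separately, and (i) by a condition (J). These suffice for (1) when the $f_i$ are lower semicontinuous (l.s.c.) on $\mathbb R^m$. If $m>n$ and either fails, the derivatives of the $f_i$ imply no finite bound in any nonzero direction.

For instance, the $\ell$th smallest of $n$ locally bounded l.s.c. functions needs a qualification condition only on each $\ell$ of them, and needs no continuity. The practice of calling a qualification weakest when it is necessary for a rule to hold throughout a class of functions goes back to Gould and Tolle [3].

Section 2 introduces $\Delta$, (Q), and (J). Section 3 constructs functions with prescribed derivatives. The main results are Theorems 4.1 and 4.3. Section 5 treats infinite-dimensional spaces, where the answer is quite different.

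We normalize so that $x_0=0$, $f(0)=0$, and $F(0)=0$. Throughout, $F\colon\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is isotone and l.s.c. We write $e_i$ for the coordinate vectors, $\mathbf 1=(1,\dots,1)$, and $\wedge,\vee$ for coordinatewise minimum and maximum. (The local assumption on $F$ in [9] reduces to ours on passing to $F(w\vee-\delta\mathbf 1)$ for small $\delta>0$.) The $f_i$ map a space $E$ into $\mathbb R\cup\{+\infty\}$, and $G:=F\circ f$. As in [9], $G(x)=+\infty$ if some $f_i(x)=+\infty$. Likewise, (1) is an assertion only about directions in
$$D:=\bigcap_i\operatorname{dom}f_i^T(0;\cdot).$$

In a normed space, $y\in T(C,c)$ means that for all $c_k\to c$ in $C$ and positive $t_k\to0$ there are $y_k\to y$ with $c_k+t_ky_k\in C$. The function $g^T(x;\cdot)$ has epigraph $T(\operatorname{epi}g,(x,g(x)))$.

In a Euclidean space, $\xi$ is a *regular normal* to $C$ at $c$ if $\langle\xi,c'-c\rangle\le o(|c'-c|)$ for $c'\in C$. The limits of regular normals at points of $C$ tending to $c$ form the cone $N(C,c)$. With $^\circ$ denoting the polar, we use three facts from [8, 6.6, 6.28, 6.42]:

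(N1) The graph of $N(C,\cdot)$ is closed relative to $C$.

(N2) $T(C,c)\subset N(C,c)^\circ$, with equality if $C$ is locally closed at $c$.

(N3) If $\xi$ is a regular normal at $c$ to a finite intersection of closed sets $C_i$, then $\sigma\xi=\sum\xi_i$ for some $\sigma\ge0$ and $\xi_i\in N(C_i,c)$, with $\sigma$ and the $\xi_i$ not all zero.

## 2. Strict Isotonicity near a Point

Ward uses strict isotonicity at the base point [9, Definition 4.8]. We will need to follow it at nearby points as well.

**Definition 2.1.** A coordinate $i$ is *blocked* at $(w,r)\in\operatorname{epi}F$ if $F(w+te_i)>r$ for all $t>0$. For $F(w)$ finite, $S(w)$ is the set of coordinates blocked at $(w,F(w))$. The family $\Delta$ consists of the sets $I\subset\{1,\dots,n\}$ for which there are $w^k$ with

$$w^k\to0,\qquad F(w^k)\to0,\qquad I\subset S(w^k).\tag{2}$$

Thus $S(w)$ is the set of coordinates in which $F$ is strictly isotone at $w$. It contains every coordinate blocked at any $(w,r)$. Subsets of members of $\Delta$ belong to $\Delta$.

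**Lemma 2.2.** *If $u\le u'$ and $F(u)\le r$, there is a $w$ with $u\le w\le u'$ and $F(w)\le r$ such that every $i$ with $w_i<u_i'$ is blocked at $(w,r)$.*

*Proof.* Maximize $\sum w_i$ on the compact set $\{w\mid u\le w\le u',\ F(w)\le r\}$. ∎

For continuous $F$, the family $\Delta$ records how $F$ splits into a minimum.

**Proposition 2.3.** *Let $F$ be continuous at $0$. For small $\delta>0$,*

$$F(u)=\min_{I\in\Delta}F(u^I)\qquad\text{for all }u\in[-\delta,\delta]^n,\tag{3}$$

*where $u^I$ is $u$ with the coordinates outside $I$ replaced by $\delta$. Conversely, suppose $F=\min_{I\in\Sigma}F_I$ near $0$, with $F_I$ depending only on the coordinates in $I$. Then each member of $\Delta$ is contained in a member of $\Sigma$.*

*Proof.* There are finitely many sets of coordinates, so $S(w)\in\Delta$ throughout a small cube. Apply Lemma 2.2 with $u'=\delta\mathbf 1$ and $r=F(u)$. Then $I:=\{i\mid w_i<\delta\}\in\Delta$ and $u\le u^I\le w$, so $F(u^I)=F(u)$. This proves (3).

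For the converse, if $F(w)=F_I(w)$, a small increase in a coordinate outside $I$ cannot increase $F$. Hence $S(w)\subset I$. ∎

**Example 2.4.** (a) For the sum and the maximum, $\Delta$ contains all sets.

(b) The $\ell$th smallest coordinate is $F(w)=\min_{|I|=\ell}\max_{i\in I}w_i$. If $|I|=\ell$ and $w$ is zero on $I$ and positive elsewhere, then $S(w)=I$. Hence $\Delta=\{I: |I|\le\ell\}$.

(c) The functions $\min(w_1,w_2)$ and $\min(w_1,w_2)+(w_1+w_2)^3$ have the same directional derivatives and the same Clarke and limiting subgradients at $0$. However, $\{1,2\}\in\Delta$ only for the second. These derivatives of $F$ therefore do not determine $\Delta$.

For non-Lipschitzian $F$ we must also record which normals accompany each set $I$.

**Definition 2.5.** $\Gamma(I)$ is the set of limits of regular normals to $\operatorname{epi}F$ at points $(w^k,F(w^k))$ satisfying (2).

The set $\Gamma(I)$ is nonempty exactly when $I\in\Delta$. Its elements $(\lambda,-\mu)$ satisfy $\lambda\ge0$ and $\mu\ge0$. If $F$ is Lipschitzian near $0$, then $\mu=0$ implies $\lambda=0$.

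**Lemma 2.6.** *Let $(w^k,r_k)\to0$ in $\operatorname{epi}F$, with every $i\in I$ blocked at each $(w^k,r_k)$. If $\xi_k\in N(\operatorname{epi}F,(w^k,r_k))$ and $\xi_k\to\xi$, then $\xi\in\Gamma(I)$. In particular, $\Gamma(\varnothing)=N(\operatorname{epi}F,0)$.*

*Proof.* Fix $k$, and choose regular normals $\zeta_j\to\xi_k$ at points $(u^j,s_j)\to(w^k,r_k)$. Apply Lemma 2.2 to $u^j$, $u^j+\sum_{i\in I}e_i$, and $s_j$, and call the resulting point $\hat u^j$.

Any cluster point $w$ of $(\hat u^j)$ satisfies $w\ge w^k$ and $F(w)\le r_k$, and agrees with $w^k$ outside $I$. Since the coordinates in $I$ are blocked, $w=w^k$. Thus $\hat u^j\to w^k$, and consequently $I\subset S(\hat u^j)$ for large $j$.

Because $\hat u^j\ge u^j$ and $F(\hat u^j)\le s_j$, isotonicity gives
$$\operatorname{epi}F-(\hat u^j,F(\hat u^j))\subset\operatorname{epi}F-(u^j,s_j).$$
So $\zeta_j$ is also a regular normal at $(\hat u^j,F(\hat u^j))$. Now select a sufficiently large $j$ for each $k$. The selected points tend to $0$, and so do their values, by $F(\hat u^j)\le s_j$ and lower semicontinuity. ∎

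We can now formulate our hypotheses. Fix a partition of $\{1,\dots,n\}$ into sets $J_c,J_b,J_e$, some of which may be empty.

**Definition 2.7.** Let $E=\mathbb R^m$. We call $f$ *admissible* if each $f_i$ is l.s.c. with $f_i(0)=0$ and $f_i^T(0;\cdot)$ proper, $f_i$ is continuous at $0$ for $i\in J_c$, and $f_i$ is bounded near $0$ for $i\in J_b$. Nothing more is asked for $i\in J_e$.

Condition (J) consists of two requirements:

(J1) $J_e\subset S(0)$.

(J2) If $w^k\to w\ge0$, $w_j=0$ for $j\in J_c$, $F(w^k)\to0$, and $i\in S(w^k)$ for all $k$, then $w_i=0$.

Cones $N_1,\dots,N_n\subset E\times\mathbb R$ satisfy condition (Q) if, for each $I\in\Delta$, the system

$$(\lambda,0)\in\Gamma(I),\quad\lambda_i=0\ \ (i\notin I),\quad(v_i,-\lambda_i)\in N_i\ \ (i\in I),\quad\sum_{i\in I}v_i=0\tag{4}$$

has only the zero solution.

In (J2) we necessarily have $F(w)=0$, so $w_j=0$ for all $j\in S(0)$. Hence Ward's hypothesis (i), which says $J_b\cup J_e\subset S(0)$, implies (J). The two coincide when $J_b$ is empty.

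## 3. A Systematic Counterexample Technique

Our examples place small, steep features along a sequence tending to $0$ without disturbing the derivative there. The use of perturbations invisible to first order is familiar from the theory of metric regularity [2].

In this section $E$ is a separable normed space. For $k\ge1$, put
$$s_k:=4^{-k-2},\qquad\tau_k:=s_k/k,\qquad\chi_k(u):=\min\{1,(2-|u|/s_k)^+\}.$$

**Lemma 3.1.** *Let $p$ be proper, l.s.c., and sublinear on $E$, and let $a\in\partial p(0)$. Let $z$ be a unit vector and $x_k:=4^{-k}z$. Suppose $c_k\in\mathbb R$, $\varepsilon_k\ge0$, and $b_k\in E'$ satisfy $4^kc_k\to0$, $\varepsilon_k\to0$, and*

$$\limsup_k\frac{\langle a+b_k,y\rangle-p(y)}{1+|b_k|}\le0\qquad\text{for all }y\in\operatorname{dom}p.\tag{5}$$

*Set $\varphi_k(u):=\big(\langle b_k,u\rangle+\varepsilon_k(1+|b_k|)|u|\big)^+$. Then there is a continuous $g\colon E\to\mathbb R$, locally Lipschitzian off $0$, with $g(0)=0$, $g^T(0;\cdot)=p$, and*

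$$g(x_k+u)=\langle a,x_k+u\rangle+c_k+\min\{\varphi_k(u),\tau_k\}\qquad\text{for }|u|\le s_k.\tag{6}$$

Note that (5) holds whenever $a+b_k\in\partial p(0)$ for all $k$.

*Proof.* By the Lindelöf property of the complement of $\operatorname{epi}p$, the function $p$ is the supremum of a countable subset of $\partial p(0)$. List this subset as $(a_k')$, with each element occurring infinitely often. Define
$$x_{-k}:=-x_k,\qquad c_{-k}:=0,\qquad\varphi_{-k}(u):=\langle a'_k-a,u\rangle^+,$$
and let $s_{-k},\tau_{-k},\chi_{-k}$ equal $s_k,\tau_k,\chi_k$. Put
$$g(x):=\langle a,x\rangle+\sum_{j\ne0}h_j(x-x_j),\qquad h_j:=c_j\chi_j+\min\{\varphi_j,\tau_j\chi_j\}.$$
The $j$th term vanishes outside the ball $B_j$ of radius $2s_j$ about $x_j$, and these balls are disjoint. Also, $\eta_j:=(|c_j|+\tau_j)/s_j\to0$ as $|j|\to\infty$. All assertions except $g^T(0;\cdot)=p$ follow at once.

Let $y\in\operatorname{dom}p$ and $\delta>0$, and write $q:=p(y)-\langle a,y\rangle\ge0$. For large $|j|$ there is a $y_j$ with
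$$|y_j-y|\le\delta,\qquad\varphi_j(y_j)\le q+\delta.$$
Indeed, for $j<0$ take $y_j=y$. For $j>0$ take $y_j=y-\delta u_j$, where $|u_j|=1$ and $\langle b_j,u_j\rangle\ge|b_j|/2$. By (5), $\varphi_j(y_j)$ is then at most the positive part of $q+o(1)(1+|b_j|)-\delta|b_j|/2$.

Given $x$ near $0$ and small $t>0$, let $y':=y_j$ if $x\in B_j$, and $y':=y$ if $x$ lies in no ball. On passing from $x$ to $x+ty'$, the $j$th term increases by at most $t\varphi_j(y')+t\eta_j|y'|$ if $x\in B_j$, since $\varphi_j$ is sublinear. It increases by at most $t\eta_j|y'|$ if $x\notin B_j$. At most two terms change, and their indices grow in absolute value as $(x,t)\to0$. Therefore
$$g(x+ty')-g(x)\le t\big(p(y)+(1+|a|)\delta+o(1)\big),$$
which gives $g^T(0;y)\le p(y)$.

Finally, $g(-x_k+u)-g(-x_k)\ge\langle a_k',u\rangle$ for small $u$. Testing the definition of $T$ at the points $(-x_k,g(-x_k))$, with sufficiently small $t_k$, shows that $g^T(0;\cdot)$ majorizes each listed functional. Hence it majorizes $p$. ∎

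*Remark 3.2.* Suppose that $E$ is Euclidean, that $\operatorname{dom}p\subset H:=\{x\mid\langle z,x\rangle\le0\}$, and that all $c_k,\varepsilon_k,b_k$ are zero. Then $y'=y$ can be used throughout the proof, and the points $-x_k$ are interior to $H$. So the function equal to $g$ on $H$ and to $+\infty$ elsewhere also has derivative $p$ at $0$.

The next lemma shows how such features destroy the derivative of a composition.

**Lemma 3.3.** (a) *Let $i\in S(w)$, $\tau>0$, and $\alpha,R\ge0$. For all small $\rho>0$,*

$$F(w+\tau e_i-\alpha\rho\mathbf 1)>F(w)+R\rho.\tag{7}$$

(b) *Suppose $x_k\to0$, $G(x_k)\to0$, $0<\rho_k\to0$, $R_k\to\infty$, and for large $k$,*

$$G(x_k+u)>G(x_k)+R_k|u|\qquad\text{whenever }\rho_k/k\le|u|\le\rho_k.\tag{8}$$

*Then $G^T(0;y)=+\infty$ for all $y\ne0$.*

*Proof.* Part (a) follows from $F(w+\tau e_i)>F(w)$ and lower semicontinuity. For (b), take $t_k=\rho_k/\sqrt k$. If $y_k\to y\neq0$, then (8) eventually applies to $u=t_ky_k$, and the difference quotients tend to $+\infty$. ∎

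## 4. Case 1: Finite-Dimensional Spaces

In this section $E=\mathbb R^m$. We first show that our conditions suffice.

**Theorem 4.1.** *Let $f$ be admissible. Suppose that* (J) *holds and that the cones $N_i:=N(\operatorname{epi}f_i,0)$ satisfy* (Q). *Then for each $(v,-\mu)\in N(\operatorname{epi}G,0)$ there are $I\in\Delta$, a vector $\lambda$ vanishing outside $I$, and vectors $v_i$ with*

$$(\lambda,-\mu)\in\Gamma(I),\qquad(v_i,-\lambda_i)\in N_i\ \ (i\in I),\qquad v=\sum_{i\in I}v_i.\tag{9}$$

*Moreover,* (1) *holds.*

*Proof.* We begin with a consequence of (J1):

$$\text{if }\liminf_k u_j^k\ge0\text{ for all }j\text{ and }\limsup_kF(u^k)\le0,\text{ then }u_i^k\to0\text{ for }i\in J_e.\tag{10}$$

Otherwise $u^k\wedge\varepsilon e_i\to\varepsilon e_i$ along a subsequence for some $\varepsilon>0$. This gives $F(\varepsilon e_i)\le0$, contrary to (J1).

By (10) and admissibility, $f(x)$ is bounded as $(x,r)$ ranges over the points of $\operatorname{epi}G$ near $0$. If such points converge to $(x,r)$ and their images under $f$ cluster at $w$, then $f(x)\le w$ and $F(w)\le r$. Thus $\operatorname{epi}G$ is locally closed at $0$.

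We claim next that for each $\delta>0$ there is an open neighborhood $W_\delta$ of $0$ in $E\times\mathbb R$ such that

$$(x,r)\in W_\delta,\quad F(f(x)\wedge\delta\mathbf 1)\le r\quad\Longrightarrow\quad G(x)\le r.\tag{11}$$

If not, there are $(x^k,r_k)\to0$ with $F(u^k)\le r_k<G(x^k)$, where $u^k:=f(x^k)\wedge\delta\mathbf 1$. By (10), $f_i(x^k)\to0$ for $i\in J_e$, so $f(x^k)$ is eventually finite and bounded. Apply Lemma 2.2 to $u^k$, $f(x^k)$, and $r_k$ to get $w^k$. Since $w^k\ne f(x^k)$, some $i$ has $\delta\le w_i^k<f_i(x^k)$, and hence $i\in S(w^k)$.

Along a subsequence, $i$ is fixed and $w^k\to w\ge0$, with $w_j=0$ on $J_c$. Also $F(w^k)\to0$, because $F(w^k)\le r_k$ and $\liminf F(w^k)\ge F(w)\ge0$. As $w_i\ge\delta$, this contradicts (J2) and proves (11).

Now let $(v,-\mu)\in N(\operatorname{epi}G,0)$. For each $k$, put $\delta=1/k$. Choose $(x^k,r_k)\in W_\delta\cap\operatorname{epi}G$ within $\delta$ of $0$, with $f(x^k)\ge-\delta\mathbf 1$, at which $\operatorname{epi}G$ has a regular normal $(v^k,-\mu_k)$ within $\delta$ of $(v,-\mu)$.

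Apply Lemma 2.2 to $f(x^k)\wedge2\delta\mathbf 1$, $2\delta\mathbf 1$, and $r_k$ to get $w^k$, and let $I:=\{i\mid w_i^k<2\delta\}$. Each $i\in I$ is blocked at $(w^k,r_k)$ and satisfies $f_i(x^k)\le w_i^k$. So $(x^k,w^k,r_k)$ belongs to
$$\Omega:=\{(x,w,r)\mid F(w)\le r\}\cap\bigcap_{i\in I}\{(x,w,r)\mid f_i(x)\le w_i\}.$$
The functions $f_i$ with $i\notin I$ do not appear in $\Omega$. Nevertheless, every nearby point $(x,w,r)$ of $\Omega$ has $w_i>\delta$ for $i\notin I$, and so $(x,r)\in\operatorname{epi}G$ by (11). It follows that $(v^k,0,-\mu_k)$ is a regular normal to $\Omega$ at $(x^k,w^k,r_k)$.

By (N3), there are $\sigma_k\ge0$, vectors $v_i^k$, and $\lambda^k$ vanishing outside $I$ such that
$$(\lambda^k,-\sigma_k\mu_k)\in N(\operatorname{epi}F,(w^k,r_k)),\qquad(v_i^k,-\lambda_i^k)\in N(\operatorname{epi}f_i,(x^k,w_i^k))\ \ (i\in I),$$
$$\sigma_kv^k=\sum_{i\in I}v_i^k,\qquad\sigma_k+|\lambda^k|+\sum_{i\in I}|v_i^k|=1.$$
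Pass to a subsequence on which $I$ is fixed and these quantities converge to $\sigma,\lambda,v_i$. Since $w^k\to0$, (N1) gives $(v_i,-\lambda_i)\in N_i$, and Lemma 2.6 gives $(\lambda,-\sigma\mu)\in\Gamma(I)$. If $\sigma$ were $0$, we would have a nonzero solution of (4). Hence $\sigma>0$, and division by $\sigma$ yields (9).

Finally, let $y\in D$, $d_i:=f_i^T(0;y)$, and $(d,r)\in T(\operatorname{epi}F,0)$. By (9) and (N2), every $(v,-\mu)\in N(\operatorname{epi}G,0)$ satisfies
$$\langle v,y\rangle=\sum_{i\in I}\langle v_i,y\rangle\le\langle\lambda,d\rangle\le\mu r.$$
By (N2) again, $(y,r)\in T(\operatorname{epi}G,0)$, which proves (1). ∎

*Remark 4.2.* (a) By (N2), it is enough to verify (Q) for the larger cones $(\operatorname{epi}f_i^T(0;\cdot))^\circ$.

(b) Ward's hypotheses imply (Q) for those cones. Given a solution of (4), take $h$ and $s$ from (iii). Then $0=\sum\langle v_i,h\rangle\le\langle\lambda,s\rangle$. But $\lambda$ is nonpositive on $\operatorname{dom}F^T(0;\cdot)$, which has $s$ in its interior, so $\lambda=0$. For $y$ in the intersection in (ii), the numbers $\langle v_i,y\rangle$ are now nonpositive with sum zero. This forces $v_i=0$ for $i\ge2$, and then for all $i$.

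We now come to the converse.

**Theorem 4.3.** *Let $m>n$. Let $p_1,\dots,p_n$ be proper l.s.c. sublinear functions on $\mathbb R^m$, with $\operatorname{dom}p_i\ne\mathbb R^m$ for $i\notin J_c$. Put $N_i:=(\operatorname{epi}p_i)^\circ$, and let $\mathcal F$ be the class of admissible $f$ with $f_i^T(0;\cdot)=p_i$ for all $i$.*

(a) *If* (Q) *and* (J) *hold, every $f\in\mathcal F$ satisfies* (1), *and some continuous $f\in\mathcal F$ gives equality for all $y\in D$.*

(b) *If* (Q) *or* (J) *fails, some $f\in\mathcal F$ has $(F\circ f)^T(0;y)=+\infty$ for all $y\ne0$. When* (Q) *fails, $f$ can be taken continuous and locally Lipschitzian off $0$.*

The assumption on $\operatorname{dom}p_i$ loses nothing. An l.s.c. function on $\mathbb R^m$ whose Clarke derivative at $0$ is finite everywhere is Lipschitzian near $0$ [8, 9.13], so its index may be placed in $J_c$.

*Proof.* Write $P_i:=\partial p_i(0)$. Each of the three constructions below uses a unit vector $z$ orthogonal to $n$ given vectors, and the points $x_k=4^{-k}z$. This is the only use of $m>n$.

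*Proof of* (a). The inequality follows from Theorem 4.1 and Remark 4.2(a). For equality, fix $a_i\in P_i$ and take $z$ orthogonal to them. List a countable dense subset of $\Gamma(\varnothing)\times P_1\times\dots\times P_n$, with each element occurring infinitely often.

If the $k$th entry is $((\lambda,-\mu),a_1',\dots,a_n')$, choose $w^k$ with $|w^k|+|F(w^k)|\le8^{-k}$ such that $\operatorname{epi}F$ has a regular normal $(\lambda^k,-\mu_k)$ at $(w^k,F(w^k))$ within $1/k$ of $(\lambda,-\mu)$. Obtain $f_i$ from Lemma 3.1 with $a=a_i$, $c_k=w_i^k$, $b_k=a_i'-a_i$, and $\varepsilon_k=0$.

Then $f(x_k)=w^k$, and $f_i(x_k+u)\ge w_i^k+\langle a_i',u\rangle$ for small $u$. By isotonicity, $(\sum\lambda_i^ka_i',-\mu_k)$ is a regular normal to $\operatorname{epi}G$ at $(x_k,G(x_k))$. So any $(y,r)\in T(\operatorname{epi}G,0)$ satisfies
$$\sum\lambda_i\langle a_i',y\rangle\le\mu r$$
for every listed entry. By density and Lemma 2.6, this holds for all $(\lambda,-\mu)\in N(\operatorname{epi}F,0)$ and $a_i'\in P_i$. For $y\in D$, taking suprema gives $\sum\lambda_ip_i(y)\le\mu r$. By (N2), $F^T(0;p_1(y),\dots,p_n(y))\le r$, as required.

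*Proof of* (b) *when* (Q) *fails.* Take a nonzero solution of (4). Put $a_i:=v_i/\lambda_i\in P_i$ if $\lambda_i>0$, and choose $a_i\in P_i$ arbitrarily otherwise. Take $z$ orthogonal to all the $a_i$, and let $\alpha:=\max|a_i|$. With $H:=\{i\in I\mid\lambda_i=0,\ v_i\ne0\}$, we have

$$\sum_i\lambda_ia_i+\sum_{i\in H}v_i=0,\qquad\text{and }\lambda\ne0\text{ or }H\ne\varnothing.\tag{12}$$

For $i\in H$ the vector $v_i$ is nonpositive on $\operatorname{dom}p_i$, so $a_i+Mv_i\in P_i$ for all $M\ge0$.

Choose $w^k$ as in (2), with regular normals $(\lambda^k,-\mu_k)\to(\lambda,0)$. After passing to a subsequence, $4^kw^k\to0$. Set
$$\varepsilon_k:=(|\lambda^k-\lambda|+\mu_k+1/k)^{1/2},\qquad R_k:=\varepsilon_k^{-1/2}.$$
Define $d(u)\in\mathbb R^n$, depending on $k$, by $d_i(u):=\langle a_i,u\rangle+\varepsilon_k|u|$ if $\lambda_i>0$, and $d_i(u):=\langle a_i,u\rangle$ otherwise. Then $|d(u)|\le C|u|$, with $C$ independent of $k$.

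Call $u\ne0$ *negative* if $\langle v_i,u\rangle<0$ for all $i\in H$. If $u$ is negative, (12) shows that $\lambda\ne0$ and $\sum\lambda_i\langle a_i,u\rangle\ge0$. Hence
$$\langle\lambda^k,d(u)\rangle-\mu_kR_k|u|\ \ge\ \Big(\varepsilon_k\sum_i\lambda_i-C\varepsilon_k^2-\varepsilon_k^{3/2}\Big)|u|,$$
and the coefficient on the right is positive for large $k$. Since $(\lambda^k,-\mu_k)$ is a regular normal, for each large $k$ there is a $\rho_k>0$ such that

$$F(w^k+d(u))>F(w^k)+R_k|u|\qquad\text{for all negative }u\text{ with }|u|\le\rho_k.\tag{13}$$

Choose $\rho_k>0$ arbitrarily for the remaining $k$. Decrease each $\rho_k$ so that $\rho_k\le s_k$, $\varepsilon_k\rho_k\le\tau_k$, and (7) holds with $w^k,\tau_k,R_k,\rho_k$ for every $i\in H$. Then choose $M_k$ so large that $\varepsilon_kM_k|v_i|\rho_k/k\ge\tau_k$ for $i\in H$.

Obtain $f_i$ from Lemma 3.1 with $a=a_i$, $c_k=w_i^k$, these $\varepsilon_k$, and with $b_k=M_kv_i$ for $i\in H$ and $b_k=0$ otherwise. Then $f\in\mathcal F$ and $G(x_k)=F(w^k)\to0$.

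Let $\rho_k/k\le|u|\le\rho_k$. If $u$ is negative, (6) gives $f(x_k+u)\ge w^k+d(u)$, and (13) applies. Otherwise $\langle v_i,u\rangle\ge0$ for some $i\in H$. Then (6) and the choice of $M_k$ give

$$f(x_k+u)\ge w^k+\tau_ke_i-\alpha\rho_k\mathbf 1,\tag{14}$$

and (7) applies. In both cases (8) holds, and Lemma 3.3(b) completes the argument.

*Proof of* (b) *when* (J) *fails.* If (J2) fails, take $w^k\to w$ and $i$ violating it. Otherwise (J1) fails; take $i\in J_e$ and $t>0$ with $F(te_i)=0$, and put $w^k=w=te_i$. In either case $L:=\{j\mid w_j>0\}$ contains $i$ and is disjoint from $J_c$. Passing to a subsequence, assume that $w_j^k\ge w_j/2$ for $j\in L$ and $4^kw_j^k\to0$ for $j\notin L$.

For $j\in L$, choose a unit vector $z_j$ that is nonpositive on the convex cone $\operatorname{dom}p_j\ne\mathbb R^m$. For $j\notin L$, choose $a_j\in P_j$, and let $\alpha\ge0$ bound their norms. Take $z$ orthogonal to these $n$ vectors.

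For $j\notin L$, obtain $f_j$ from Lemma 3.1 with $a=a_j$, $c_k=w_j^k$, $b_k=0$, and $\varepsilon_k=0$. For $j\in L$, let $g_j$ be the continuous function of Remark 3.2 for $p_j$ and $z_j$. Put $K_j:=\{x\mid\langle z_j,x\rangle+|x|^2\le0\}$ and
$$f_j(x):=\begin{cases}\min\{g_j(x+|x|^2z_j),\,w_j/2\}&\text{if }x\in K_j,\\[2pt] w_j+\sum_k(w_j^k-w_j)\chi_k(x-x_k)&\text{if }x\notin K_j.\end{cases}$$
The values off the closed set $K_j$ are at least $w_j/2$, so $f_j$ is l.s.c. It is also bounded near $0$.

Near the origin, $\operatorname{epi}f_j$ is the epigraph described in Remark 3.2, pulled back by $x\mapsto x+|x|^2z_j$. This map is a local diffeomorphism whose derivative at $0$ is the identity, so $f_j^T(0;\cdot)=p_j$. Increasing $f_j$ off $K_j$ does not alter this derivative.

No $x_k$ lies in any $K_j$. Hence $f(x_k)=w^k$, and we may take $\rho_k\le s_k$ so small that the closed ball of radius $\rho_k$ about $x_k$ misses every $K_j$. We now modify $f_i$ off $K_i$.

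If (J2) fails, decrease $\rho_k$ so that (7) holds with $w^k,\tau_k$, and $R=k$. Add to $f_i$, off $K_i$, the function
$$\sum_k\tau_k\min\{k|x-x_k|/\rho_k,\ \chi_k(x-x_k)\}.$$
Then (14) holds for $\rho_k/k\le|u|\le\rho_k$. In the remaining case, where $i\in J_e$, redefine $f_i$ to be $+\infty$ at all points off $K_i$ other than the $x_k$.

In both cases $f\in\mathcal F$, $G(x_k)\to0$, and (8) holds with $R_k=k$. ∎

For Lipschitzian $F$, condition (Q) involves only the domains of the $p_i$, as Ward's (ii) does. Among conditions on these domains it is the weakest in every dimension. Call a family of cones *positively independent* if vectors chosen one from each can sum to zero only when all are zero.

**Corollary 4.4.** *Let $F$ be Lipschitzian near $0$, let $m\ge1$, and let $D_1,\dots,D_n\subset\mathbb R^m$ be closed convex cones with a common nonzero vector. The following are equivalent:*

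(a) *Inequality* (1) *holds for every continuous $f$ with $f(0)=0$ such that each $f_i^T(0;\cdot)$ is proper and has a domain with closure $D_i$.*

(b) *For each $I\in\Delta$, the cones $D_i^\circ$, $i\in I$, are positively independent.*

*Proof.* In (4) we must have $\lambda=0$, so (b) is (Q) for the cones in Remark 4.2(a). Condition (J) holds when $J_c=\{1,\dots,n\}$. Thus (b) implies (a).

If (b) fails, let $p_i$ be the indicator function of $D_i$, and use the construction in Theorem 4.3(b) with all $a_i=0$. Any unit vector $z$ will then do. For nonzero $y\in\bigcap D_i$, the right side of (1) is $0$ and the left side is $+\infty$. ∎

**Corollary 4.5.** *Let $f_1,\dots,f_n$ be l.s.c. on $\mathbb R^m$, zero at $0$, and bounded near $0$, with each $p_i:=f_i^T(0;\cdot)$ proper. Let $G(x)$ be the $\ell$th smallest of the $f_i(x)$. If every $\ell$ of the cones $(\operatorname{dom}p_i)^\circ$ are positively independent, then $G^T(0;\cdot)\le\max_ip_i$.*

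*Proof.* Take $F$ from Example 2.4(b) and $J_b=\{1,\dots,n\}$. If $i\in S(w)$, then $w_i=F(w)$, so (J) holds. Since $F^T(0;d)\le\max d_i$, Theorem 4.1 gives the result. ∎

*Remark 4.6.* (a) For $\ell<n$, Ward's theorem would require every $f_i$ to be continuous at $0$ and all $n$ cones to be positively independent. Corollary 4.5 covers the median of three discontinuous functions whose cones are coplanar rays at angles of $120^\circ$. For the same cones in $\mathbb R^3$, Corollary 4.4 shows that (1) can fail for the sum and for the maximum.

(b) Adding variables on which the $p_i$ do not depend changes neither (Q) nor (J). It also supplies nonzero directions in which the right side of (1) is at most $0$. So, for any $m$, a sufficient condition for (1) that involves only $F$, the partition, and the $p_i$, and that survives the addition of such variables, must imply (Q) and (J). Here, as before, indices with $\operatorname{dom}p_i=\mathbb R^m$ are placed in $J_c$.

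(c) Some restriction on $m$ is needed in Theorem 4.3(b). Let $\theta$ be continuous and nondecreasing with $0\le\theta(s)\le s^+/4$, and continuously differentiable for $s>0$ with $\theta'$ unbounded near $0$. Take
$$F(w)=\min\{\theta(w_1+w_2),w_1^+,w_2^+\},\qquad m=1,\qquad p_1(y)=y,\quad p_2(y)=-y.$$
Points on the diagonal show that (Q) fails with $\lambda=(1,1)$. But any $f\in\mathcal F$ has $f'(0)=(1,-1)$, so $G$ vanishes near $0$.

(d) Theorem 4.1 uses lower semicontinuity of the $f_i$ near $0$, whereas [9] assumes it only at $0$. Our sharpness results concern inequality (1), and not the accompanying subgradient inclusion [9, (34)].

## 5. Case 2: Infinite-Dimensional Spaces

For Lipschitzian $F$ and continuous $f$, the reduction to members of $\Delta$ works in Ward's locally convex setting. It also applies to the Ursescu cone $U$, denoted $k$ in [9]. We use the neighborhood definitions of both cones [9, Definitions 3.1 and 4.1].

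**Theorem 5.1.** *Let $E$ be a locally convex space, and let $A$ be $T$ or $U$. Suppose $F$ is Lipschitzian near $0$, each $f_i$ is continuous at $0$, and the numbers $d_i:=f_i^A(0;y)$ are finite. Assume that*

$$(y,(d_i)_{i\in I})\in A\big(\{(x,(w_i)_{i\in I})\mid f_i(x)\le w_i\ \ \forall i\in I\},\,0\big)\tag{15}$$

*for each $I\in\Delta$ with at least two elements. Then $G^A(0;y)\le F^A(0;d)$.*

*Proof.* Inclusion (15) is automatic when $|I|\le1$. Let $A=T$, take $\delta$ as in (3), and fix $\varepsilon>0$ and a neighborhood $Y$ of $y$. After shrinking $Y$, continuity gives $f(x+ty')\le\delta\mathbf 1$ for all $y'\in Y$, all $x$ near $0$, and all small $t>0$. For such $x$ and $t$ we may also assume that
$$u:=f(x)+t(d+\varepsilon\mathbf 1)\in[-\delta,\delta]^n.$$
Choose $I\in\Delta$ with $F(u)=F(u^I)$. Since $\Delta$ is finite, (15) provides, uniformly for $x$ near $0$ and small $t$, a $y'\in Y$ with $f_i(x+ty')\le u_i$ for $i\in I$. Then $f(x+ty')\le u^I$, and so
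$$G(x+ty')\le F(u)\le G(x)+t\big(F^T(0;d)+C\varepsilon\big)$$
for $x$ near $0$ and small $t$, with $C$ depending only on $F$. This proves the assertion for $T$. For $U$, use the same argument with $x=0$. ∎

In proving [9, Theorem 4.10], Ward derives (15) for $A=T$ from hypothesis (ii). For $A=U$, he derives it from the corresponding hypothesis of [9, Theorem 3.6]. In the setting of Theorem 5.1, it is therefore enough to impose either hypothesis on each subfamily $(f_i)_{i\in I}$, $I\in\Delta$, in any order.

Hypothesis (ii) involves $IT$ as well as $T$. Some such extra information is known to be needed for sum rules in infinite dimensions; see [1]. Our last result identifies all Lipschitzian outer functions for which it can be omitted.

**Theorem 5.2.** *Let $E$ be a separable infinite-dimensional normed space, let $F$ be Lipschitzian near $0$, and let $p_1,\dots,p_n$ be proper l.s.c. sublinear functions on $E$. Consider the continuous $f$ with $f(0)=0$ and $f_i^T(0;\cdot)=p_i$ for all $i$.*

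(a) *If $F$ is, near $0$, a finite minimum of functions each depending on at most one coordinate, then every such $f$ satisfies* (1).

(b) *Otherwise, some such $f$ has $(F\circ f)^T(0;y)=+\infty$ for all $y\ne0$.*

*Proof.* By Proposition 2.3, the hypothesis of (a) says that $\Delta$ has no two-element member. So (a) follows from Theorem 5.1.

For (b), suppose that $\{1,2\}\in\Delta$. Take $w^k$ as in (2) with $4^kw^k\to0$. Choose $a_i\in\partial p_i(0)$ and a unit vector $z$ annihilated by all of them, and put $\alpha:=\max|a_i|$. Let $v_k\in E'$ have norm one and vanish on the first $k$ terms of a dense sequence. Then $\langle v_k,y\rangle\to0$ for every $y$.

Choose $\rho_k\le s_k$ so that (7) holds with $w^k,\tau_k$, and $R=k$ for $i=1,2$. Put $\varepsilon_k:=1/k$ and $M_k:=k^2\tau_k/\rho_k$. Obtain $f_i$ from Lemma 3.1 with $a=a_i$ and $c_k=w_i^k$, taking $b_k=M_kv_k$ for $i=1$, $b_k=-M_kv_k$ for $i=2$, and $b_k=0$ otherwise. Condition (5) holds because the quotient there is at most $|\langle v_k,y\rangle|$.

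We have $G(x_k)=F(w^k)\to0$. If $\rho_k/k\le|u|\le\rho_k$, one of the numbers $\pm\langle v_k,u\rangle$ is nonnegative, so (14) holds with $i=1$ or $i=2$. This gives (8) with $R_k=k$, and Lemma 3.3(b) applies. ∎

## 6. Conclusion

On $\mathbb R^m$ with $m>n$, Theorems 4.1 and 4.3 determine what the Clarke derivatives of admissible inner functions imply about that of an isotone composition. In the nonzero directions where those derivatives are all finite, the best bound is either Ward's bound or $+\infty$, and conditions (Q) and (J) decide which. For a Lipschitzian outer function, the joint condition on the domains can be relaxed exactly as far as the function splits locally into a minimum of functions of fewer variables.
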